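\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\dd}{\,\mathrm{d}}

\title{Longer Lists in Serial Dictatorship:\\ Every Market Size, but Not Every Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lengthening the preference lists in a centralized matching market gives each student more options, but it also lets the students ahead of them fill more seats. Faenza and Vuorinen (2025) studied this trade-off for Serial Dictatorship with $n$ single-seat schools and independent, uniformly random lists. Their main theorem states that, for two fixed list lengths and $n$ sufficiently large, each of the first $n$ students is at least as likely to be matched under the longer lists. They conjectured the same for the first $nq$ students when each school has $q$ seats.

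We remove the large-market hypothesis from their theorem. With single-seat schools, the comparison holds for every $n$, all lengths $d<\ell\le n$ and all positions $i\le n$, and it is strict exactly when $i>d$. No later position has this property for all pairs of lengths.

We also disprove the conjecture for every $q\ge2$. For any two fixed and sufficiently large lengths, student $nq$ in a large market is strictly less likely to be matched under the longer one. The conjecture becomes true once the last $n\sqrt q$ of the $nq$ positions are excluded, and among exclusions that do not depend on the lengths, this is optimal up to a constant factor.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

The number of schools that an applicant may rank is one of the few parameters of an admission system that a planner can set freely. Short lists are easier to prepare and to process, but they distort incentives and can lower the quality of the assignment \citep{HK09,CHK10}. A planner who considers longer lists will want to know who gains from them. An increase in the total number of matches does not settle this, because the additional matches use up seats that students of low priority might otherwise have received.

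\citet{FV25} addressed the question student by student, for Serial Dictatorship with $n$ single-seat schools and uniformly random lists. According to their main theorem, for any two lengths there is a market size beyond which each of the first $n$ students is at least as likely to be matched under the longer one. The argument goes through a differential equation that describes the market as $n\to\infty$ with the lengths held fixed. Hence it does not say how large the market has to be, and it does not apply to lists that grow with the market. For schools with several seats, the same authors conjectured an analogous statement on the basis of numerical evidence.

This paper examines the two hypotheses, large size and single seats. We find that the first can be dropped entirely and that the second cannot.

\subsection{Our Contributions}

All results below concern Serial Dictatorship with independent, uniformly random lists of a common length. We evaluate a market by the probability that a given student is matched.

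\smallskip
\noindent{\bf 1.~Single-seat markets of every size.} For all $1\le d<\ell\le n$, every student in position $i\le n$ is at least as likely to be matched with lists of length $\ell$ as with lists of length $d$. The gain is strict unless $i\le d$, in which case the student is matched with certainty under both. This is Theorem~\ref{thm:main}, our main result. The range $i\le n$ is best possible for every $n\ge2$. The proof involves no limit and does not rely on the earlier theorem.

\smallskip
\noindent{\bf 2.~Reversal with multiple seats.} For every $q\ge2$, Conjecture~2.10 of \citet{FV25} is false. If $d<\ell$ are fixed and exceed a threshold depending on $q$, then in large markets a positive fraction of the first $nq$ students are strictly better off with length $d$ (Theorem~\ref{thm:reversal}). We do not compute the threshold.

\smallskip
\noindent{\bf 3.~A corrected statement for multiple seats.} For fixed $q$ and $d<\ell$, and $n$ large, the conjectured inequality does hold in all positions $i\le n(q-\sqrt q\min\{1,3/d\})$; see Theorem~\ref{thm:corrected}. Thus at most $n\sqrt q$ of the first $nq$ positions are exceptional. For each $q\ge2$ there is a pair of lengths for which this bound is attained up to an absolute constant factor.

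\subsection{Organization of the Paper}

Section~\ref{sec:models} presents the models and states the results. The single-seat market is described in Section~\ref{sec:discrete}, our main tool for studying it in Section~\ref{sec:fractional}, and the market with multiple seats in Section~\ref{sec:seats}. The single-seat results are proved in Sections~\ref{sec:pf-derivative} and~\ref{sec:pf-main}. The results for multiple seats are proved, independently of these, in Sections~\ref{sec:pf-cts} and~\ref{sec:pf-seats}. Section~\ref{sec:conclusions} lists open questions, and Appendix~\ref{app:missing} contains three auxiliary proofs.

\subsection{Related Literature}

The closest work is that of \citet{FV25}, to whom the model and the question are due; we follow the numbering of their arXiv version. We know of no earlier strengthening of their Theorem~2.1 and no earlier resolution of their conjecture. We use two of their ideas. The first is to treat the list length as a real number and differentiate with respect to it. They do so in the limiting model, whereas our main proof does so in the finite market. The second, from their Appendix~B, is that the limiting market with $q$ seats is a time change of an Erlang distribution function.

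Large-market limits with bounded lists and capacities were obtained in greater generality by \citet{Arn23}, who compares tie-breaking lotteries. The continuum model of \citet{Arn22} is built on a similar Poisson description of demand. We claim no novelty for the limit that we use (Lemma~\ref{lem:limit}), and prove it only for completeness. Random markets with short lists have also been studied with regard to incentives \citep{IM15} and to the effects of imbalance \citep{KMQ21,PS24}. In simulations calibrated to New York City data, \citet{Muk26} find that longer lists improve match rates at some cost in match quality.

Our single-seat process is an instance of greedy online matching in a random bipartite graph. \citet{MJ13} and \citet{NSP21} approximate the size of such matchings by differential equations. Approximations are hard to use for our purpose, because the probabilities we compare can be extremely close. We work instead with an exact formula for a derivative. Expressing the sensitivity of a Markov chain as an expectation over its paths is a classical technique \citep[see, e.g.,][]{Gly90}, and we determine the sign of the derivative in the manner of weak linear programming duality. The main new ingredient is the explicit choice of multipliers in Lemma~\ref{lem:key}.

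\subsection{Notation}

Throughout, $\bbN=\{1,2,\dots\}$, $y_+=\max\{y,0\}$, and logarithms are natural. There are $n$ schools with $q$ seats each. The letters $d$ and $\ell$ stand for list lengths and $i$ for the position of a student. Empty sums equal $0$ and empty products equal $1$.

\section{Models and Results}\label{sec:models}

\subsection{The Discrete Random Market}\label{sec:discrete}

\paragraph{Model description.} There are $n$ schools, each with one seat, and students $i=1,2,\dots$. Independently of the others, each student draws an ordered list of $d\le n$ distinct schools uniformly at random. Under Serial Dictatorship the students choose in the order of their indices. Each takes the first school on their list that still has a seat, and remains unmatched if there is none. We write $M_i^{n,d}$ for the indicator of the event that student $i$ is matched.

\paragraph{Main result.} Theorem~2.1 of \citet{FV25} asserts inequality~\eqref{eq:main} below for fixed $d,\ell$ and all sufficiently large $n$. We prove it without restriction.

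\begin{restatable}{theorem}{thmMain}\label{thm:main}
Let $n,d,\ell\in\bbN$ with $d<\ell\le n$. For every $i\le n$,
\begin{equation}\label{eq:main}
\Prob{M_i^{n,\ell}=1}\ge\Prob{M_i^{n,d}=1},
\end{equation}
with equality if and only if $i\le d$. For every $i>n$, the inequality fails when $\ell=n$.
\end{restatable}

\subsection{A Market with Fractional List Length}\label{sec:fractional}

\paragraph{Description.} A student who arrives when $v$ seats are vacant stays unmatched with probability $\binom{n-v}{d}/\binom nd=\binom{n-d}{v}/\binom nv$. The second expression suggests how to interpolate between integer lengths. For real $d\in[1,n]$ and $v=0,\dots,n$, let
\begin{equation}\label{eq:rho}
\rho_v=\prod_{u=1}^v\frac{(n-d-u+1)_+}{n-u+1},\qquad \sigma_v=1-\rho_v .
\end{equation}
The \emph{fractional market} is the Markov chain $V_0=n,V_1,V_2,\dots$ that moves from $v$ to $v-1$ with probability $\sigma_v$ and otherwise stays at $v$. Put
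\[
\pi_m(v)=\Prob{V_m=v},\qquad P_i(d)=\sum_{v=1}^n\sigma_v\,\pi_{i-1}(v).
\]
For integer $d$, the variable $V_m$ is distributed as the number of seats left after $m$ students, and $P_i(d)=\mathbb{P}(M_i^{n,d}=1)$. The function $P_i$ is continuous on $[1,n]$ and is a polynomial between consecutive integers.

\begin{restatable}{theorem}{thmFractional}\label{thm:fractional}
Let $d\in(1,n)$ be a non-integer and let $i\le n$. Then $P_i'(d)\ge0$, and $P_i'(d)>0$ if $i>d$.
\end{restatable}

\paragraph{Dynamics.} The derivative $P_i'(d)$ is a gain, due to the longer list of student $i$, minus a loss, due to the longer lists of the earlier students. The loss depends on how long the chain has stayed in each state, and the chain stays put exactly when a student goes unmatched. If student $i$ finds $v$ vacant seats, then the number of earlier students who went unmatched is
\begin{equation}\label{eq:count}
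(i-1)-(n-v)=(v-1)-(n-i).
\end{equation}
For $i\le n$ this is at most $v-1$. We will see that this bound is enough to keep the loss below the gain.

\subsection{Schools with Multiple Seats}\label{sec:seats}

\paragraph{Results in the discrete market.} Now give every school $q$ seats, and let $M_i^{n,d,q}$ indicate that student $i$ is matched. Conjecture~2.10 of \citet{FV25} states that for fixed $q$ and $d\le\ell$, all sufficiently large $n$ and all $i\le nq$,
\begin{equation}\label{eq:conj}
\Prob{M_i^{n,\ell,q}=1}\ge\Prob{M_i^{n,d,q}=1}.
\end{equation}
The next theorem shows that this is true only for $q=1$.

\begin{restatable}{theorem}{thmReversal}\label{thm:reversal}
\leavevmode
\begin{enumerate}
\item[(a)] For every $q\ge2$ there is a number $d_q$ with the following property. For all integers $\ell>d\ge d_q$ there is $\varepsilon>0$ such that, for every sufficiently large $n$,
\[
\Prob{M_i^{n,\ell,q}=1}<\Prob{M_i^{n,d,q}=1}\qquad\text{whenever }\ n(q-\varepsilon)\le i\le nq .
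\]
\item[(b)] There is an absolute constant $c>0$ such that, for every $q\ge2$, some pair of integers $d<\ell$ satisfies the conclusion of \textup{(a)} with $\varepsilon=c\sqrt q$.
\end{enumerate}
\end{restatable}

The reversal is confined to the last positions. By part~(b), the term $\sqrt q$ in the following theorem has the smallest order that can serve for all pairs of lengths.

\begin{restatable}{theorem}{thmCorrected}\label{thm:corrected}
Let $q,d,\ell\in\bbN$ with $d<\ell$. For every sufficiently large $n$, inequality~\eqref{eq:conj} holds for all
\[
i\le n\left(q-\sqrt q\,\min\{1,3/d\}\right).
\]
\end{restatable}

\paragraph{The continuous market.} We derive both theorems from the large-market limit. Let
\[
f(\tau)=\frac{\tau^{q-1}e^{-\tau}}{(q-1)!},\qquad F(\tau)=\int_0^\tau f,\qquad G=1-F .
\]
For real $d\ge1$ and $t>0$, define $\tau_d(t)$ and $p_d(t)$ by
\begin{equation}\label{eq:cts}
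t=\int_0^{\tau_d(t)}\frac{G(y)}{1-F(y)^d}\dd y,\qquad p_d(t)=1-F(\tau_d(t))^d .
\end{equation}
The integrand lies in $[1/d,1]$, so $\tau_d$ and $p_d$ are well defined and continuous. Here $F(\tau_d(t))$ is the proportion of schools that are full after $tn$ students. This is the integrated form of the time change in Appendix~B of \citet{FV25}.

\begin{restatable}{lemma}{lemLimit}\label{lem:limit}
Fix $q,d\in\bbN$ and $0<t_0\le t_1<\infty$. As $n\to\infty$, we have $\mathbb{P}(M_i^{n,d,q}=1)-p_d(i/n)\to0$ uniformly over $t_0n\le i\le t_1n$.
\end{restatable}

In the limit, any student who is matched with probability at least $3/4$ gains from longer lists, whatever the capacity. For $q\ge2$, the student at $t=q$ eventually loses.

\begin{restatable}{theorem}{thmCts}\label{thm:cts}
\leavevmode
\begin{enumerate}
\item[(a)] Let $q\in\bbN$, $t>0$ and $\ell>d\ge1$. If $p_d(t)\ge3/4$, then $p_\ell(t)>p_d(t)$.
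\item[(b)] For every $q\ge2$ there is $d_q$ such that $d\mapsto p_d(q)$ is strictly decreasing on $[d_q,\infty)$.
\end{enumerate}
\end{restatable}

\subsection{Implications}

Lemma~2.2 of \citet{FV25} states that, in a single-seat market of any size, the probability that a given school has been filled by a given turn is nondecreasing in the list length. Combined with Theorem~\ref{thm:main}, it shows that in every such market with at most $n$ students, longer lists weakly increase the match probability of every agent on both sides.

Theorem~\ref{thm:main} also carries lower bounds from fixed lengths over to lengths that grow with $n$ at any rate.

\begin{restatable}{corollary}{corGrowing}\label{cor:growing}
If $d_n\le n$ and $d_n\to\infty$, then $\liminf_{n\to\infty}\min_{i\le n}\mathbb{P}(M_i^{n,d_n}=1)\ge1/2$.
\end{restatable}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Fractional Market: A Formula for the Derivative}\label{sec:pf-derivative}

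In this subsection and the next, $d\in(1,n)$ is a fixed non-integer. Let $N=n-d$ and $W=\lceil N\rceil\le n-1$. Then $\rho_v>0$ for $v\le W$, while for $v>W$ the quantity $\rho_v$ vanishes in a neighborhood of $d$. Set $H_0=\phi_0=0$, and for $1\le v\le W$ define
\begin{gather*}
x_v=N-v+1>0,\qquad H_v=\sum_{u=1}^v\frac1{x_u},\qquad \phi_v=x_vH_v,\\
b_v=\phi_v-\phi_{v-1},\qquad \delta_v=\rho_{v-1}-\rho_v=\sigma_v-\sigma_{v-1},\qquad \gamma_v=\frac{\phi_v\delta_v}{\sigma_v}.
\end{gather*}

\begin{lemma}\label{lem:basic}
The following hold for $1\le v\le W$.
\begin{enumerate}
\item[(a)] $\dfrac{\rho_v}{\rho_{v-1}}=\dfrac{x_v}{x_v+d}$, \quad $\delta_v=\dfrac{d\rho_v}{x_v}=\dfrac{d\rho_{v-1}}{x_v+d}$, \quad and \quad $d\cdot\dfrac{\partial\sigma_v}{\partial d}=\phi_v\delta_v$.
\item[(b)] If $v\ge2$, then $\dfrac{\delta_{v-1}}{\delta_v}=1+\dfrac{d-1}{x_v+1}$. Hence $1>d/n=\delta_1>\dots>\delta_W>0$.
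\item[(c)] $b_v=1-H_{v-1}$, and $1/N=b_1/x_1\ge b_2/x_2\ge\dots\ge b_W/x_W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims of (a) follow from~\eqref{eq:rho}, since $n-v+1=x_v+d$. Logarithmic differentiation gives $\partial\sigma_v/\partial d=\rho_vH_v=\phi_v\delta_v/d$. For (b), divide $\delta_{v-1}=d\rho_{v-1}/(x_v+1)$ by $\delta_v=d\rho_{v-1}/(x_v+d)$. For (c), we have $b_v=x_vH_v-(x_v+1)H_{v-1}=1-H_{v-1}\le1$. Therefore, for $v<W$,
\[
b_{v+1}=b_v-\frac1{x_v}\le b_v-\frac{b_v}{x_v}=x_{v+1}\frac{b_v}{x_v}.\qedhere
\]
\end{proof}

Let $\Pi_v(z)=\sum_{m\ge0}\pi_m(v)z^m$. The transition rule gives $(1-\rho_nz)\Pi_n=1$, and $(1-\rho_vz)\Pi_v=\sigma_{v+1}z\,\Pi_{v+1}$ for $v<n$. Thus
\begin{equation}\label{eq:gf}
\sigma_v\Pi_v(z)=z^{n-v}\prod_{w=v}^n\frac{\sigma_w}{1-\rho_wz}\qquad(1\le v\le n).
\end{equation}
For $1\le v\le w\le W$, let $\mu_m(v,w)\ge0$ be the coefficient of $z^m$ in $\Pi_v(z)/(1-\rho_wz)$. It can be read as the expected number of visits to $w$ on the event $\{V_m=v\}$, but we need only the following identities.

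\begin{lemma}\label{lem:relations}
For $m\ge0$ and $1\le v\le w\le W$,
\begin{align}
\mu_{m+1}(v,w)&=\rho_w\mu_m(v,w)+\pi_{m+1}(v),\label{eq:r1}\\
\mu_{m+1}(v,w)&=\rho_v\mu_m(v,w)+\sigma_{v+1}\mu_m(v+1,w)&&\text{if }v<w,\label{eq:r2}\\
\pi_{m+1}(v)&=(\rho_v-\rho_w)\mu_m(v,w)+\sigma_{v+1}\mu_m(v+1,w)&&\text{if }v<w.\label{eq:r3}
\end{align}
Moreover, for $1\le v\le W$,
\begin{equation}\label{eq:r4}
\sum_{w=v}^W\rho_w\mu_m(v,w)=(m+1-n+v)\,\pi_{m+1}(v).
\end{equation}
\end{lemma}

\begin{proof}
For~\eqref{eq:r1}, multiply $\Pi_v/(1-\rho_wz)$ by $1-\rho_wz$ and take the coefficient of $z^{m+1}$. For~\eqref{eq:r2}, divide the identity $(1-\rho_vz)\Pi_v=\sigma_{v+1}z\,\Pi_{v+1}$ by $1-\rho_wz$ and take the same coefficient. Equating the two right-hand sides gives~\eqref{eq:r3}. Finally, logarithmic differentiation of~\eqref{eq:gf} in $z$ yields
\[
z\,\Pi_v'(z)=\Pi_v(z)\left(n-v+\sum_{w=v}^W\frac{\rho_wz}{1-\rho_wz}\right),
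\]
and the coefficient of $z^{m+1}$ gives~\eqref{eq:r4}.
\end{proof}

With $m=i-2$, the factor on the right of~\eqref{eq:r4} is the count~\eqref{eq:count} of unmatched students. We next separate the gain from the loss.

\begin{lemma}\label{lem:derivative}
For $i\ge2$,
\begin{equation}\label{eq:derivative}
d\cdot P_i'(d)=\sum_{v=1}^W\phi_v\delta_v\,\pi_{i-1}(v)-\sum_{1\le v\le w\le W}\sigma_v\delta_v\gamma_w\,\mu_{i-2}(v,w).
\end{equation}
\end{lemma}

\begin{proof}
Put $m=i-2$. Since $\rho_w+\sigma_w=1$, Lemma~\ref{lem:basic}(a) gives
\[
d\cdot\frac{\partial}{\partial d}\log\frac{\sigma_w}{1-\rho_wz}=\gamma_w\,\frac{1-z}{1-\rho_wz}\qquad(1\le w\le W).
\]
The factors of~\eqref{eq:gf} with $w>W$ are locally constant in $d$. Differentiating~\eqref{eq:gf} in $d$, summing over $v$ and taking the coefficient of $z^{m+1}$, we obtain
\begin{equation}\label{eq:der1}
d\cdot P_i'(d)=\sum_{w=1}^W\gamma_w\sum_{v=1}^w\sigma_v\bigl(\mu_{m+1}(v,w)-\mu_m(v,w)\bigr).
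\end{equation}
Apply~\eqref{eq:r2} for $v<w$ and~\eqref{eq:r1} for $v=w$. As $\sigma_0=0$, this gives
\[
\sum_{v=1}^w\sigma_v\mu_{m+1}(v,w)=\sigma_w\pi_{m+1}(w)+\sum_{v=1}^w\sigma_v(\rho_v+\sigma_{v-1})\mu_m(v,w).
\]
Now substitute into~\eqref{eq:der1}, using $\rho_v+\sigma_{v-1}=1-\delta_v$ and $\gamma_w\sigma_w=\phi_w\delta_w$.
\end{proof}

\subsection{Discrete Market: Single Seats}\label{sec:pf-main}

We bound the second sum in~\eqref{eq:derivative} by a linear combination of the identities~\eqref{eq:r3} and~\eqref{eq:r4}. Identity~\eqref{eq:r3} receives the multiplier $A_v\eta_w$ and identity~\eqref{eq:r4} the multiplier $\lambda_v$, where
\begin{align*}
A_v&=\frac{\sigma_v\delta_v}{1-\delta_v},& Y_v&=\frac{\phi_v\rho_v}{\sigma_v}&&(1\le v\le W),\\
\lambda_v&=\frac{\phi_v\delta_v\sigma_{v-1}}{(v-1)(1-\delta_v)},& \eta_v&=Y_{v-1}-Y_v&&(2\le v\le W),
\end{align*}
and $\lambda_1=0$. Because $\rho_v+\sigma_{v-1}=1-\delta_v$, these quantities satisfy
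\begin{equation}\label{eq:budget}
A_vY_v+(v-1)\lambda_v=\phi_v\delta_v\qquad(1\le v\le W).
\end{equation}
The right-hand side is the coefficient of $\pi_{i-1}(v)$ in the gain. We first need a lower bound on $\eta_w$.

\begin{lemma}\label{lem:eta}
For $2\le w\le W$,
\begin{equation}\label{eq:gamma}
\gamma_w=\sigma_{w-1}\eta_w+\rho_{w-1}b_w .
\end{equation}
Moreover, $\eta_w\ge0$ and $(1+\rho_{w-1})\eta_w\ge\rho_{w-1}b_w$.
\end{lemma}

\begin{proof}
The right-hand side of~\eqref{eq:gamma} equals $\phi_w(\rho_{w-1}\sigma_w-\rho_w\sigma_{w-1})/\sigma_w=\phi_w\delta_w/\sigma_w$, which proves the identity. If $b_w\le0$, it gives $\eta_w>0$, and both inequalities follow. So assume $b_w>0$.

On $1\le u\le w$, the sequence $1/x_u$ is increasing, while $\rho_u$ is decreasing and, by Lemma~\ref{lem:basic}(b), convex. Chebyshev's sum inequality and convexity give
\[
\sigma_w=\sum_{u=1}^w\frac{d\rho_u}{x_u}\le dH_w\cdot\frac1w\sum_{u=1}^w\rho_u\le dH_w\,\frac{\rho_1+\rho_w}2\le dH_w\,\frac{\rho_1(1+\rho_{w-1})}2 .
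\]
The last step uses $\rho_w/\rho_{w-1}\le\rho_1$, which follows from Lemma~\ref{lem:basic}(a). Since $\gamma_w=dH_w\rho_w/\sigma_w$, we get $(1+\rho_{w-1})\gamma_w\ge2\rho_w/\rho_1$. On the other hand, parts (a) and (c) of Lemma~\ref{lem:basic} give
\[
\rho_{w-1}b_w=\rho_w(x_w+d)\frac{b_w}{x_w}\le\rho_w\frac nN=\frac{\rho_w}{\rho_1}.
\]
Hence $(1+\rho_{w-1})\gamma_w\ge2\rho_{w-1}b_w$. By~\eqref{eq:gamma},
\[
\sigma_{w-1}(1+\rho_{w-1})\eta_w\ge\bigl(2-(1+\rho_{w-1})\bigr)\rho_{w-1}b_w=\sigma_{w-1}\rho_{w-1}b_w>0 .
\]
Dividing by $\sigma_{w-1}>0$ finishes the proof.
\end{proof}

The next lemma shows that our combination of identities covers the loss term by term.

\begin{lemma}\label{lem:key}
For $2\le v\le w\le W$,
\begin{equation}\label{eq:key}
\sigma_v\delta_v\gamma_w\le\eta_w\bigl[(\rho_v-\rho_w)A_v+\sigma_vA_{v-1}\bigr]+\lambda_v\rho_w .
\end{equation}
\end{lemma}

\begin{proof}
After dividing by $A_v$ and inserting~\eqref{eq:gamma}, the claim becomes
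\begin{equation}\label{eq:key2}
(1-\delta_v)\rho_{w-1}b_w\le C\eta_w+L\rho_w,
\end{equation}
where
\[
C=\rho_v-\rho_w+\frac{\sigma_vA_{v-1}}{A_v}-(1-\delta_v)\sigma_{w-1},\qquad L=\frac{\lambda_v}{A_v}=\frac{\phi_v\sigma_{v-1}}{(v-1)\sigma_v}>0 .
\]

\emph{Step 1: a lower bound on $C$.} By Lemma~\ref{lem:basic}(b),
\[
\frac{\sigma_vA_{v-1}}{A_v}=\sigma_{v-1}\,\frac{\delta_{v-1}}{\delta_v}\,\frac{1-\delta_v}{1-\delta_{v-1}}\ge\sigma_{v-1}+\sigma_{v-1}\frac{d-1}{x_v+1}.
\]
Using $\rho_v+\sigma_{v-1}=1-\delta_v$, we deduce
\[
C\ge(1-\delta_v)\rho_{w-1}-\rho_w+\sigma_{v-1}\frac{d-1}{x_v+1}.
\]
By Lemma~\ref{lem:basic}(a) and $x_w\le x_v$,
\[
(1-\delta_v)\rho_{w-1}-\rho_w=\rho_{w-1}\left(\frac d{x_w+d}-\frac{d\rho_{v-1}}{x_v+d}\right)\ge\rho_{w-1}\frac{d\,\sigma_{v-1}}{x_v+d}.
\]
Both $(d-1)/(x_v+1)$ and $d/(x_v+d)$ are at least $(d-1)/(x_v+d)$. Therefore
\begin{equation}\label{eq:C}
C\ge\kappa(1+\rho_{w-1}),\qquad\text{where }\ \kappa=\sigma_{v-1}\frac{d-1}{x_v+d}>0 .
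\end{equation}

\emph{Step 2: a lower bound on $L$.} We claim that
\begin{equation}\label{eq:L}
L\ge b_v+\frac{\sigma_{v-1}}N .
\end{equation}
Suppose first that $v\ge3$. The increments $\delta_u$ decrease, so $\sigma_{v-1}/(v-1)\ge\sigma_v/v$. For $u\le v$ we also have $b_u-b_v=H_{v-1}-H_{u-1}\ge(v-u)/N$. Consequently
\[
L\ge\frac{\phi_v}v=\frac1v\sum_{u=1}^vb_u\ge b_v+\frac{v-1}{2N}\ge b_v+\frac1N ,
\]
which implies~\eqref{eq:L}. Now let $v=2$, so that $W\ge2$ and $N>1$. Here $b_2=1-1/N$, $\phi_2=2-1/N$, $\sigma_1=d/n$ and $\sigma_2/\sigma_1=1+N/(n-1)$. So~\eqref{eq:L} reads
\[
\frac{(2N-1)(n-1)}{N(n-1+N)}\ge\frac{n-1}n .
\]
This holds because $n(2N-1)-N(n-1+N)=(N-1)(n-N)>0$.

\emph{Step 3: conclusion.} If $b_w\le0$, then~\eqref{eq:key2} holds because $C$, $\eta_w$ and $L$ are nonnegative. Let $b_w>0$. By~\eqref{eq:C} and Lemma~\ref{lem:eta}, we have $C\eta_w\ge\kappa\rho_{w-1}b_w$. It therefore suffices to show $(1-\delta_v-\kappa)\rho_{w-1}b_w\le L\rho_w$. By Lemma~\ref{lem:basic}(a),
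\[
1-\delta_v-\kappa=1-\frac{d\rho_{v-1}+(d-1)\sigma_{v-1}}{x_v+d}=\frac{x_v+\sigma_{v-1}}{x_v+d}.
\]
Using $x_w\le x_v$, Lemma~\ref{lem:basic}(c) and~\eqref{eq:L}, we conclude that
\begin{align*}
(1-\delta_v-\kappa)\frac{\rho_{w-1}}{\rho_w}\,b_w&=(x_v+\sigma_{v-1})\,\frac{x_w+d}{x_v+d}\,\frac{b_w}{x_w}\\
&\le(x_v+\sigma_{v-1})\frac{b_v}{x_v}\le b_v+\frac{\sigma_{v-1}}N\le L.\qedhere
\end{align*}
\end{proof}

\thmFractional*
\begin{proof}
Since $P_1\equiv1$, we may assume $2\le i\le n$. Write $\mu=\mu_{i-2}$ and $\pi=\pi_{i-1}$, and let $\Lambda$ be the second sum in~\eqref{eq:derivative}. By~\eqref{eq:gf}, the series $\Pi_1$ is divisible by $z^{n-1}$. As $i-2<n-1$, it follows that $\mu(1,w)=0$ for all $w$.

Multiply~\eqref{eq:key} by $\mu(v,w)\ge0$ and sum over $2\le v\le w\le W$. After shifting the index in the terms that contain $A_{v-1}$, we obtain
\[
\Lambda\le\sum_{1\le v<w\le W}A_v\eta_w\bigl[(\rho_v-\rho_w)\mu(v,w)+\sigma_{v+1}\mu(v+1,w)\bigr]+\sum_{v=1}^W\lambda_v\sum_{w=v}^W\rho_w\mu(v,w).
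\]
By~\eqref{eq:r3}, the expression in square brackets equals $\pi(v)$. By~\eqref{eq:r4}, the last inner sum equals $(v-1-(n-i))\pi(v)$. Since $\sum_{w=v+1}^W\eta_w=Y_v-Y_W$, identity~\eqref{eq:budget} yields
\[
\Lambda\le\sum_{v=1}^W\bigl[\phi_v\delta_v-A_vY_W-(n-i)\lambda_v\bigr]\pi(v).
\]
Lemma~\ref{lem:derivative} now gives
\begin{equation}\label{eq:final}
d\cdot P_i'(d)\ge\sum_{v=1}^W\bigl[A_vY_W+(n-i)\lambda_v\bigr]\pi(v)\ge0 .
\end{equation}
If $i>d$, then $v=n-i+1$ satisfies $1\le v\le W$, and $\pi(v)=\prod_{w=v+1}^n\sigma_w>0$. Since $A_vY_W>0$, the sum in~\eqref{eq:final} is then positive.
\end{proof}

We return to integer lengths.

\thmMain*
\begin{proof}
Let $i\le n$. The function $P_i$ is continuous, so by Theorem~\ref{thm:fractional} it is nondecreasing on $[1,n]$. This proves~\eqref{eq:main}. If $i\ge d+1$, then $P_i'>0$ on $(d,d+1)$, and the inequality is strict. If $i\le d$, then fewer than $d$ schools are taken when student $i$ chooses, and both probabilities equal $1$.

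Let $i>n$. With lists of length $n$, the first $n$ students take all the seats, so $P_i(n)=0$. With lists of length $d<n$ we have $0<\rho_1<1$. With positive probability the chain then reaches state $1$ after $n-1$ steps and stays there until student $i$ takes the last seat. Hence $P_i(d)>0$.
\end{proof}

\subsection{Continuous Market: Multiple Seats}\label{sec:pf-cts}

To prepare for Theorem~\ref{thm:reversal}(b), we also allow the symbol $q=\infty$. In that case $f$ is the standard normal density, $F$ is its distribution function and $G=1-F$. For every $q$, the density $f$ is log-concave. We use the standard fact that the distribution function and the survival function of a log-concave density are log-concave \citep{BB05}. Thus $F/f$ is nondecreasing, which means $Ff'\le f^2$, and $R=G/f$ is nonincreasing.

For $u>0$, let $\tau$ be determined by $F(\tau)=e^{-u}$, and define
\[
g(u)=\frac{F(\tau)G(\tau)}{f(\tau)}=e^{-u}R(\tau),\qquad\theta(u)=\frac{ug'(u)}{g(u)},\qquad\xi(u)=\frac u{e^u-1}=\frac{uF(\tau)}{G(\tau)} .
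\]

\begin{lemma}\label{lem:g}
We have $g\le1/f(\tau_1)$ for every $\tau_1$ with $0<F(\tau_1)<1$. Moreover,
\begin{equation}\label{eq:theta}
\theta(u)=-u-\xi(u)R'(\tau)\qquad\text{and}\qquad-u\le\theta(u)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For $\tau\le\tau_1$ we have $g\le F/f\le F(\tau_1)/f(\tau_1)$, and for $\tau\ge\tau_1$ we have $g\le R\le R(\tau_1)$. This proves the first claim. The formula for $\theta$ follows from $\log g=-u+\log R(\tau)$ and $\mathrm{d}\tau/\mathrm{d}u=-F/f$. Finally,
\[
0\le-R'=1+\frac{Gf'}{f^2}\le1+\frac GF=\frac1F ,
\]
so $-u\le\theta\le-u+u/G=\xi\le1$.
\end{proof}

For $d\ge1$ and $a>0$, define
\begin{equation}\label{eq:S}
S_d(a)=\int_0^{a/d}g(u)\dd u-\int_{a/d}^\infty\frac{g(u)}{e^{du}-1}\dd u .
\end{equation}
Then $\partial S_d/\partial a>0$. Also, $S_d$ is negative for small $a$ and positive for large $a$, so it has a unique zero $a(d)$. For finite $q$ we have $\int_0^\infty G=q$, so~\eqref{eq:cts} gives, with $\tau=\tau_d(t)$,
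\begin{equation}\label{eq:slack}
q-t=\int_\tau^\infty G-\int_0^\tau\frac{GF^d}{1-F^d}.
\end{equation}
The substitution $u=-\log F$ turns this into
\begin{equation}\label{eq:pS}
p_d(t)=1-e^{-a}\quad\Longleftrightarrow\quad S_d(a)=q-t .
\end{equation}

To differentiate~\eqref{eq:S} in $d$, write its second integral as $\int_a^\infty d^{-1}g(y/d)(e^y-1)^{-1}\dd y$. Lemma~\ref{lem:g} justifies differentiation under the integral sign and shows that $S$ is continuously differentiable in $(d,a)$. With $u_*=a/d$, we get
\begin{equation}\label{eq:J}
J_d(a):=-d\cdot\frac{\partial S_d(a)}{\partial d}=u_*g(u_*)-\int_{u_*}^\infty\frac{(1+\theta(u))g(u)}{e^{du}-1}\dd u .
\end{equation}
For $q=1$ this is, up to sign, the integral studied in Section~3.2 of \citet{FV25}. In that case $\theta(u)=-u$ is decreasing. For $q\ge2$ we will find that $\theta$ is increasing near $0$, and this causes the reversal.

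\begin{lemma}\label{lem:root}
For every $q\in\{2,3,\dots\}\cup\{\infty\}$ there is $d_q$ such that $a(d)$ is strictly decreasing on $[d_q,\infty)$.
\end{lemma}

\begin{proof}
We have
\[
R(\tau)=\sum_{j=0}^{q-1}\frac{(q-1)!}{(q-1-j)!}\,\tau^{-j}\quad(q<\infty),\qquad R(\tau)=\int_0^\infty e^{-\tau y-y^2/2}\dd y\quad(q=\infty).
\]
In both cases, as $\tau\to\infty$, we have $R'\to0$, and $\tau^3R''$ has a positive limit; for finite $q$ this uses $q\ge2$. Since $f$ decays exponentially or faster, $R''/f\to\infty$. As $u\downarrow0$ we have $\tau\to\infty$, $\xi\to1$ and $\xi'\to-1/2$. By~\eqref{eq:theta},
\[
\theta'(u)=-1-\xi'R'+\xi\,\frac{FR''}f\to\infty,\qquad\text{and also}\qquad\frac{g(u)}u=\frac{F^2}{\xi f}\to\infty .
\]
Fix $u_0>0$ such that $\theta'(u)\ge1$ and $g(u)\ge u$ on $(0,u_0]$.

Let $u_*=a(d)/d$. For large $d$ we have $S_d(du_0)>0$, because the first integral in~\eqref{eq:S} is then constant and the second tends to $0$. Hence $u_*<u_0$. If $u_*\le1/d$ and $2/d\le u_0$, then
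\[
u_*\sup g\ge\int_0^{u_*}g=\int_{u_*}^\infty\frac{g(u)}{e^{du}-1}\dd u\ge\int_{1/d}^{2/d}\frac{u}{e^2-1}\dd u\ge\frac1{(e^2-1)d^2}.
\]
So for all large $d$ we have $c_1d^{-2}\le u_*<u_0$, where $c_1>0$ does not depend on $d$.

Since $g$ is bounded, $u_*g(u_*)=\int_0^{u_*}(1+\theta)g$. Subtracting $(1+\theta(u_*))S_d(a(d))=0$ from~\eqref{eq:J} therefore gives
\[
J_d(a(d))=\int_0^{u_*}\bigl(\theta(u)-\theta(u_*)\bigr)g(u)\dd u+\int_{u_*}^\infty\bigl(\theta(u_*)-\theta(u)\bigr)\frac{g(u)}{e^{du}-1}\dd u .
\]
The first integral is at most $-\int_0^{u_*}(u_*-u)u\dd u=-u_*^3/6$. In the second, the integrand is nonpositive on $[u_*,u_0]$. On $[u_0,\infty)$ we have $\theta(u_*)-\theta(u)\le1+u$, so this range contributes at most $c_2e^{-du_0}$, with $c_2$ independent of $d$. Thus
\[
J_d(a(d))\le-\frac{c_1^3}{6d^6}+c_2e^{-du_0}<0
\]
for all large $d$. By the implicit function theorem, $a'(d)=J_d/(d\cdot\partial S_d/\partial a)<0$ for these $d$.
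\end{proof}

\thmCts*
\begin{proof}
Part (b) follows from Lemma~\ref{lem:root}, since $p_d(q)=1-e^{-a(d)}$ by~\eqref{eq:pS}.

For (a), write $p_d(t)=1-e^{-a}$, so that $a\ge\log4$. We claim that $J_k(a)>0$ for every real $k\ge1$. Put $u_*=a/k$. As $\theta\le1$, we have $1+\theta\le2$, and $g(u)\le g(u_*)u/u_*$ for $u\ge u_*$. For $y\ge a$ we have $1/(e^y-1)\le\frac43e^{-y}$. Hence~\eqref{eq:J} gives
\[
\frac{J_k(a)}{u_*g(u_*)}\ge1-\frac2{a^2}\int_a^\infty\frac{y}{e^y-1}\dd y\ge1-\frac{8(1+a)e^{-a}}{3a^2}\ge1-\frac{2(1+a)}{3a^2}>0,
\]
where the last step uses $a>4/3$. So $S_k(a)$ is strictly decreasing in $k$, and $S_\ell(a)<S_d(a)=q-t$. Since $S_\ell$ is increasing, \eqref{eq:pS} yields $p_\ell(t)>1-e^{-a}$.
\end{proof}

\subsection{Discrete Market: Multiple Seats}\label{sec:pf-seats}

\thmReversal*
\begin{proof}
(a) By Theorem~\ref{thm:cts}(b), $p_\ell(q)<p_d(q)$. By continuity, there is $\varepsilon\in(0,1)$ such that $p_d-p_\ell$ is bounded below by a positive constant on $[q-\varepsilon,q]$. Now apply Lemma~\ref{lem:limit}.

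(b) We indicate the dependence of $g$ and $S_d$ on $q$ by a superscript. For fixed $u>0$, the central limit theorem shows that $(F^{-1}(e^{-u})-q)/\sqrt q$ converges to the corresponding normal quantile as $q\to\infty$. By Stirling's formula, $\sqrt q\,f(q+y\sqrt q)$ converges to the normal density, locally uniformly in $y$. Therefore $g^{q}(u)/\sqrt q\to g^\infty(u)$. These functions are uniformly bounded, by Lemma~\ref{lem:g} with $\tau_1=q$. Dominated convergence gives
\[
S_d^q(a)/\sqrt q\to S_d^\infty(a)\qquad\text{for all fixed $d\ge1$ and $a>0$.}
\]
By Lemma~\ref{lem:root}, there are integers $d<\ell$ such that the zero of $S_\ell^\infty$ is smaller than the zero of $S_d^\infty$. Choose $a$ strictly between the two zeros, so that $S_d^\infty(a)<0<S_\ell^\infty(a)$. Then there is $c\in(0,1)$ such that $S_d^q(a)<0$ and $S_\ell^q(a)>c\sqrt q$ for all large $q$. For these $q$ and all $t\in[q-c\sqrt q,q]$, we have $S_d^q(a)<q-t<S_\ell^q(a)$. By~\eqref{eq:pS},
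\[
p_\ell(t)<1-e^{-a}<p_d(t).
\]
Compactness and Lemma~\ref{lem:limit} transfer this to the discrete market. The finitely many remaining values $q\ge2$ are covered by part (a) after decreasing $c$.
\end{proof}

The limit cannot compare the two markets at positions $i=o(n)$, where both match probabilities tend to $1$. These positions are covered by the next lemma, proved in Appendix~\ref{app:missing}.

\begin{restatable}{lemma}{lemEarly}\label{lem:early}
Let $q,d,\ell\in\bbN$ with $d<\ell$. There is $\varepsilon>0$ such that~\eqref{eq:conj} holds for all $n\ge\ell$ and $i\le\varepsilon n$.
\end{restatable}

\thmCorrected*
\begin{proof}
Let $t_*=q-\sqrt q\min\{1,3/d\}$. It suffices to show that $p_d(t)\ge3/4$ for $0<t\le t_*$. Indeed, Theorem~\ref{thm:cts}(a) then gives $p_\ell>p_d$ on $(0,t_*]$. Lemma~\ref{lem:early} covers the positions $i\le\varepsilon n$, and compactness together with Lemma~\ref{lem:limit} covers $\varepsilon n\le i\le t_*n$.

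From $(\tau f(\tau))'=(q-\tau)f(\tau)$ and Stirling's inequality, we obtain for all $\tau>0$
\begin{equation}\label{eq:erlang}
(q-\tau)F(\tau)\le\tau f(\tau)\le qf(q)\le\sqrt{\frac q{2\pi}},\qquad\int_\tau^\infty G=\tau f(\tau)+(q-\tau)G(\tau).
\end{equation}
Let $\tau_0$ satisfy $F(\tau_0)=1/4$. We claim that $\tau_0>q-\sqrt q$. This is clear for $q=1$. For $q\ge2$ and $\tau=q-\sqrt q$, we have
\[
\frac{\tau f(\tau)}{qf(q)}=\left(1-\frac1{\sqrt q}\right)^qe^{\sqrt q}\le e^{-1/2},
\]
so~\eqref{eq:erlang} gives $F(\tau)\le(2\pi e)^{-1/2}<1/4$, as claimed.

If $t\le q-\sqrt q$, then $p_1(t)=G(t)>3/4$, and $p_d(t)\ge p_1(t)$ by Theorem~\ref{thm:cts}(a). Otherwise, $t\le t_*$ forces $q-t\ge3\sqrt q/d$. Suppose in this case that $p_d(t)<3/4$, and let $\tau=\tau_d(t)$. Then $F(\tau)>4^{-1/d}$, so $\tau>\tau_0$ and $G(\tau)<(\log4)/d$. By log-concavity of $G$, the ratio $G(\tau)^{-1}\int_\tau^\infty G$ is nonincreasing in $\tau$. Using~\eqref{eq:slack} and~\eqref{eq:erlang}, we find
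\[
q-t\le\int_\tau^\infty G\le G(\tau)\left(q-\tau_0+\frac43\tau_0f(\tau_0)\right)<\frac{\log4}d\left(1+\frac4{3\sqrt{2\pi}}\right)\sqrt q<\frac{3\sqrt q}d ,
\]
a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under Serial Dictatorship with uniformly random lists, single-seat schools and no more students than seats, longer lists never lower a student's probability of being matched. This holds in a market of any size and for any increase in length. With $q\ge2$ seats per school the statement fails. For fixed lengths and large $n$, however, it fails only among the last $n\sqrt q$ of the first $nq$ students.

Several questions remain. We have not determined the smallest lengths at which the reversal occurs, nor the best constant in front of $\sqrt q$. The computations of \citet{FV25} found no reversal for $q\le20$ and $d\le15$, so the conjectured inequality may well hold for short lists. Theorem~\ref{thm:corrected} still requires $n$ to be large, and it would be interesting to remove this hypothesis as we did for $q=1$. Finally, our proofs use the symmetry among schools and do not cover schools of unequal popularity.

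\appendix

\section{Missing Proofs}\label{app:missing}

\lemLimit*
\begin{proof}
Suppose that $k$ schools are full. Given the past, the next student is matched with probability $1-r(k)$, where $r(k)=\binom kd/\binom nd=(k/n)^d+o(1)$ uniformly in $k$. If matched, the student goes to a uniformly random school among those that are not full.

We can therefore generate the market in two stages. First, give each school an independent Poisson process of rate $1$ and keep its first $q$ points. In chronological order, the kept points specify the schools that receive the successive matches. Second, conditionally on these points, attach to each of them an independent geometric variable with mean $1/(1-r(k))$, where $k$ is the number of schools that are full just before that point. This variable is the number of students needed to produce the match. Let $Z(\tau)$ be the sum of the variables attached to the points in $[0,\tau]$.

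By the Glivenko--Cantelli theorem, the proportion of schools that are full at time $\tau$ converges to $F(\tau)$. Likewise, the number of kept points in $[0,\tau]$, divided by $n$, converges to $\mathbb{E}\min\{\mathrm{Poisson}(\tau),q\}=\int_0^\tau G$. Both limits hold in probability, uniformly in $\tau$. Fix $\tau$. Since $F(\tau)<1$, the conditional mean of $Z(\tau)/n$ converges in probability to $\int_0^\tau G/(1-F^d)$, and its conditional variance is $O(1/n)$ with probability tending to $1$. By Chebyshev's inequality, $Z(\tau)/n$ converges in probability to the same integral.

Now let $i_n/n\to t>0$. For every small $\epsilon>0$, it follows that
\[
Z(\tau_d(t)-\epsilon)<i_n<Z(\tau_d(t)+\epsilon)
\]
with probability tending to $1$. So the proportion of schools that are full at the turn of student $i_n$ converges in probability to $F(\tau_d(t))$. By bounded convergence, $\mathbb{P}(M_{i_n}^{n,d,q}=1)\to p_d(t)$. This holds along every such sequence or subsequence, and $p_d$ is continuous, so the convergence is uniform on $[t_0,t_1]$.
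\end{proof}

\corGrowing*
\begin{proof}
The number of vacant seats never increases, so the minimum is attained at $i=n$. Theorem~2.4 of \citet{FV25} states that $\mathbb{P}(M_n^{n,d}=1)\ge d/(2d+1)$ for every fixed $d$ and all sufficiently large $n$. Once $d_n\ge d$, Theorem~\ref{thm:main} gives the same bound for $\mathbb{P}(M_n^{n,d_n}=1)$. Now let $d\to\infty$.
\end{proof}

\lemEarly*
\begin{proof}
Choose $\varepsilon\in(0,1)$ with $\varepsilon(1-\varepsilon)^{-qd}\le1-d\varepsilon$, and put $m=i-1\le\varepsilon n$. If $m<qd$, then student $i$ is matched with certainty in both markets. Otherwise, let $E$ be the event that schools $1,\dots,d$ are full after $m$ students. Let
\[
B=\frac{m!}{(q!)^d\,(m-qd)!}
\]
be the number of ways to assign disjoint sets of $q$ of these students to these $d$ schools.

With lists of length $d$, symmetry shows that student $i$ is unmatched with probability $\Prob{E}$. The event $E$ occurs whenever each of the schools $1,\dots,d$ is the first choice of exactly $q$ of the first $m$ students. Hence
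\[
\Prob{M_i^{n,d,q}=0}\ge Bn^{-qd}(1-d/n)^{m-qd}\ge Bn^{-qd}(1-d\varepsilon).
\]

Now consider lists of length $\ell$. Student $i$ is unmatched only if the first $d+1$ schools on their list are full. The first $d$ are full with probability $\Prob{E}$, computed in this market. At most $\varepsilon n$ schools are full, so the next school is then full with conditional probability at most $\varepsilon$. Moreover, given the past, each of the first $m$ students is matched to any particular school with probability at most $1/((1-\varepsilon)n)$. A union bound over the $B$ assignments yields
\[
\Prob{M_i^{n,\ell,q}=0}\le\varepsilon\,\Prob{E}\le\varepsilon(1-\varepsilon)^{-qd}Bn^{-qd}.
\]
By the choice of $\varepsilon$, this is at most $\mathbb{P}(M_i^{n,d,q}=0)$.
\end{proof}

\end{document}
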